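# Sharp damping thresholds for quasi-continuous second-order control under white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-continuous control of Ruderman and Efimov (2024) damps a double integrator in inverse proportion to the output error. Its modification (Ruderman and Efimov, 2025b) switches this damping off while the error grows. We determine what both laws do when white noise is added to the bounded matched disturbance. Let $\kappa\ge0$ be the damping gain for a growing error, so that $\kappa=1$ is the original law and $\kappa=0$ the modified one. Assume that the initial output is nonzero, the relay gain exceeds the disturbance bound, and the control amplitude is not limited. We prove that (i) the state reaches the origin without overshoot in finite mean time if $\kappa>1/3$, and almost surely never reaches it otherwise; (ii) in the limit of vanishing regularization, the state then stays at the origin if and only if $\kappa\ge\kappa_*\approx2.06$; and (iii) one explicit exponent gives the exact order of the long-run moments of the regularized loop. Neither threshold depends on the noise intensity.

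**Keywords:** second-order dynamics, quasi-continuous control, white noise, finite-time convergence, non-overshooting, regularization

## 1. Introduction

Sliding mode controls remove bounded matched disturbances in finite time. Under white noise, the usual guarantees are weaker. With additive noise, one obtains mean-square convergence to a zone (Poznyak, 2017, 2018) or a diffuse layer around the switching surface (Simpson and Kuske, 2012). Exact convergence is obtained when the noise vanishes on the target (Yin et al., 2011; Barbu et al., 2015). For a first-order plant, a singular feedback can do better: $u=-k/x$ produces a Bessel process, which is trapped at zero if $k$ is large relative to the noise intensity (Revuz and Yor, 1999, Ch. XI).

Ruderman and Efimov (2024) proposed a second-order control that combines a relay with the singular damping $|x_2|x_2/|x_1|$. They proved finite-time convergence without overshoot for bounded disturbances, and named noise among the topics for future work. They later studied regularizations (2025a) and a modified law (2025b), which has no damping in the I. and III. quadrants. Without noise, the modification does not affect the final approach, because every trajectory leaves these quadrants for good. With white noise, the trajectory can return to them arbitrarily close to the origin. Moreover, the noise produces $x_2\sim t^{1/2}$ and $x_1\sim t^{3/2}$, so the damping has order $t^{-1/2}$, like the noise itself. This suggests a question: *can this damping create a second-order sliding mode under white noise, and does the modification change the answer?*

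We answer it for a family of controls containing both laws, assuming a nonzero initial output and a relay gain above the disturbance bound. The modified law almost surely never reaches the origin. The original law reaches it but cannot hold it, however much its damping gain is increased. Sufficient extra damping in the I. and III. quadrants both reaches and holds the origin. Here holding is understood as a limit of regularized motions, as in Utkin (1992). To our knowledge, exact convergence under non-vanishing white noise has not been shown before for a second-order sliding mode law.

The closest known phenomenon is the inelastic collapse of a randomly accelerated particle (Cornell et al., 1998; Bertoin, 2007; Jacob, 2010). There the energy is lost in impacts, and reaching the wall at rest also has to be distinguished from sticking to it (Burkhardt and Kotsev, 2004). Our test functions follow the method of moment Lyapunov exponents (Arnold, 1984; Baxendale and Stroock, 1988). The use of Tricomi functions is familiar from the Kolmogorov equation (Hwang et al., 2014).

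## 2. Control system

Consider the plant
$$
\mathrm dx_1=x_2\,\mathrm dt,\qquad \mathrm dx_2=(u+d)\,\mathrm dt+\sigma\,\mathrm dW, \tag{1}
$$
where $W$ is a standard Brownian motion, $\sigma>0$, and $d$ is progressively measurable with $|d|\le D$. The control is
$$
u=-\frac{\gamma x_1+K|x_2|x_2}{|x_1|+\mu},\qquad
K=\begin{cases}k&\text{if }x_1x_2<0,\\ \kappa&\text{otherwise.}\end{cases} \tag{2}
$$
Throughout, $x(0)$ is deterministic and
$$
\gamma>D,\qquad k>\tfrac12,\qquad \kappa\ge0,\qquad x_1(0)\ne0. \tag{3}
$$
For $\mu=0$, the choice $k=\kappa=1$ is the original law, and $k=1$, $\kappa=0$ is the modified law. For $\mu>0$ and $k=\kappa=1$, (2) is the regularization in Ruderman and Efimov (2025a, eq. (21)).

For $\mu=0$, the drift is locally Lipschitz on $\{x_1\neq0\}$. The damping always opposes $x_2$. Integrating from the last zero of $x_2$, or from time $0$ if there is none, gives for every $\mu\ge0$
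$$
|x_2(t)|\le|x_2(0)|+(\gamma+D)t+2\sigma\sup_{s\le t}|W(s)|. \tag{4}
$$
Hence, for $\mu=0$, a unique solution exists until the time $T_0\le\infty$ at which $x_1$ reaches zero.

For $\mu>0$, the solution continues uniquely across $x_1=0$ whenever $x_2\ne0$. Crossing times can accumulate only at a visit to the origin. The pair formed by a Brownian motion and its integral does not hit the origin (McKean, 1963). By Girsanov's theorem, the same holds with a locally bounded drift. Thus the solution is global and has finitely many crossings in bounded time.

*Remark 1.* The Girsanov argument, localized in $\int u^2\mathrm dt$, shows that no control can reach the origin with finite energy. In particular, no bounded sliding mode law reaches it.

Multiplying $x,\gamma,d,D,\mu,\sigma$ by a common constant preserves (1)–(3). We therefore take $\sigma^2=2/3$ in the proofs. Put
$$
y=|x_1|+\mu,\quad v=x_2\operatorname{sign}x_1,\quad \rho=y^{1/3},\quad z=v/\rho,\quad \epsilon=\mu^{1/3},
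$$
and
$$
a=3\kappa+1,\qquad b=3k-1,\qquad \nu=\begin{cases}a,&z\ge0,\\ b,&z<0.\end{cases}
$$
Between crossings, with $\mathrm d\tilde W=\operatorname{sign}x_1\,\mathrm dW$,
$$
\mathrm d\ln\rho=\frac{z\,\mathrm dt}{3\rho^2},\qquad
\mathrm dz=-\frac{\nu|z|z+3g\rho}{3\rho^2}\,\mathrm dt+\frac\sigma\rho\,\mathrm d\tilde W. \tag{5}
$$
Here $g=g_0-\gamma\mu/y$ and $g_0=\gamma-d\operatorname{sign}x_1\in[g_-,g_+]$, where $g_\pm=\gamma\pm D>0$. In particular $|g|\le g_+$.

The Itô drift operator $\mathcal L$ satisfies
$$
3\mathcal L\big(\rho^pf(z)\big)=\rho^{p-2}\big(A_pf-3g\rho f'\big),\qquad
A_pf=f''-\nu|z|zf'+pzf. \tag{6}
$$
At a crossing, $\rho=\epsilon$ and $z$ jumps from $-|z|$ to $|z|$. Itô's formula for $\Phi(\rho,z)$ therefore also contains the sum of the jumps
$$
\Delta\Phi=\Phi(\epsilon,|z|)-\Phi(\epsilon,-|z|).
$$

Below, $c$ and $C$ denote positive constants independent of $\mu$ and $d$, and $X\asymp Y$ means $cY\le X\le CY$. For even $n\ge4|p|+8$, the function $\rho^pz^n$ has no jumps. Since $\nu>1/2$, (6) and Young's inequality give
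$$
3\mathcal L(\rho^pz^n)\le\rho^{p-2}\big(-|z|^{n+1}+C+C\rho^{(n+1)/2}\big). \tag{7}
$$

## 3. Behavior near the origin

In (6), the relay and the bounded disturbance carry an extra factor $\rho$. The motion near the origin is therefore governed by $A_p$, which depends only on $p$ and the damping gains.

### 3.1 Critical exponent

For $s>-1$, let
$$
G(s)=\frac{\Gamma\big((1+s)/3\big)}{\Gamma(1+s/3)}
=\frac1{\Gamma(2/3)}\int_0^\infty e^{-(1+s)t/3}(1-e^{-t})^{-1/3}\,\mathrm dt .
$$

**Proposition 1.** *The equation*
$$
a^{-2/3}G(-\beta/a)=b^{-2/3}G(\beta/b) \tag{8}
$$
*has a unique root $\beta\in(-b,a)$. The root is zero if $\kappa=k-2/3$. Otherwise it lies strictly between $0$ and $1+\frac32(\kappa-k)$. There is a number $\kappa_*(k)>k+2/3$ such that $\beta\ge2$ if and only if $\kappa\ge\kappa_*(k)$.*

*Proof.* The function $G$ decreases strictly, and $G(-1^+)=\infty$. So the left side of (8) increases to infinity at $a$, and the right side decreases from infinity at $-b$. The root is unique, and comparison at zero shows that it has the sign of $a-b$.

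Put $\tilde G(s)=(1+s)^{2/3}G(s)$. Then
$$
\Gamma(2/3)\,\tilde G(s)=\int_0^\infty e^{-t/3}\Big[(1+s)\big(1-e^{-t/(1+s)}\big)\Big]^{-1/3}\mathrm dt ,
$$
so $\tilde G$ also decreases strictly. Equation (8) reads
$$
(a-\beta)^{-2/3}\tilde G(-\beta/a)=(b+\beta)^{-2/3}\tilde G(\beta/b).
$$
For $\beta>0$ this forces $a-\beta>b+\beta$, and for $\beta<0$ it forces the reverse inequality. Since $(a-b)/2=1+\frac32(\kappa-k)$, the bound follows.

Finally, $\beta\ge2$ if and only if $a>2$ and $a^{-2/3}G(-2/a)\le b^{-2/3}G(2/b)$. The left side decreases continuously from infinity to zero as $a$ runs over $(2,\infty)$. This defines $\kappa_*$, and the preceding bound gives $\kappa_*>k+2/3$. ∎

### 3.2 Solutions of the scale-invariant equation

**Proposition 2.** *For each $p\in\mathbb R$ there are a number $\Lambda(p)$ and positive functions $f_p\in C^2(\mathbb R)$, $h_p\in C^1(\mathbb R)$ with*
$$
f_p(0)=1,\qquad f_p'=ph_p,\qquad h_p'-\nu|z|zh_p+zf_p=\Lambda(p)f_p. \tag{9}
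$$
*Both functions are continuous in $(p,z)$ and have polynomial growth in $z$, uniformly for bounded $p$. Moreover, $\Lambda$ is smooth, $\Lambda'>0$, and $\Lambda(\beta)=0$.*

*Proof.* Let $m(z)=e^{-\nu|z|^3/3}$. Multiplication by $\sqrt m$ transforms $-A_p$ into
$$
H_p=-\partial_z^2+Q-pz,\qquad Q=\tfrac14\nu^2z^4-\nu|z|,
$$
on $L^2(\mathbb R)$. The potential is confining, and $z$ is infinitesimally form-bounded relative to $H_0$. Hence the spectrum is discrete, and the lowest eigenvalue $-\lambda(p)$ is simple with a positive eigenfunction $\psi_p$. Both depend analytically on $p$ (Reed and Simon, 1978, Chs. XII–XIII).

We have $\lambda(0)=0$ and $\psi_0\propto\sqrt m$. The second-order perturbation formula gives $\lambda''>0$, because $z\psi_p$ is not a multiple of $\psi_p$. Thus $\Lambda(p)=\int_0^1\lambda'(tp)\,\mathrm dt$ satisfies $p\Lambda=\lambda$ and $\Lambda'>0$.

Set $f_p=\psi_p/(\psi_p(0)\sqrt m)$. Joint continuity follows from continuity in $L^2$ and the differential equation. For bounded $p$, choose $n$ and $R$ so that
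$$
(A_p-\lambda)|z|^n<0,\qquad Q-pz+\lambda>0\qquad\text{for }|z|\ge R.
$$
Both $\psi_p$ and $\sqrt m\,|z|^n$ vanish at infinity. The maximum principle therefore gives $f_p\le C|z|^n$ for $|z|\ge R$.

Next, $(mf_p')'=p(\Lambda-z)f_pm$ is integrable. The limits of $mf_p'$ at $\pm\infty$ must vanish, since $f_p$ has polynomial growth. Hence $\int(\Lambda-z)f_pm\,\mathrm dz=0$ for $p\ne0$, and for $p=0$ by continuity. Define
$$
h_p(z)=\frac1{m(z)}\int_z^\infty(s-\Lambda)f_pm\,\mathrm ds
=\frac1{m(z)}\int_{-\infty}^z(\Lambda-s)f_pm\,\mathrm ds. \tag{10}
$$
The first expression is positive for $z\ge\Lambda$ and the second for $z\le\Lambda$. They also give (9), continuity and polynomial growth.

It remains to locate the zero of $\Lambda$. If $a=b$, then $m$ is even and $\Lambda(0)=0$. Otherwise $\beta\ne0$, and the substitution $\xi=\nu|z|^3/3$ turns $A_\beta f=0$ into Kummer's equation
$$
\xi f_{\xi\xi}+(\tfrac23-\xi)f_\xi-\alpha f=0 .
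$$
Here $\alpha=-\beta/(3a)$ for $z>0$ and $\alpha=\beta/(3b)$ for $z<0$, so $\alpha>-1/3$ in both cases. The Tricomi solution $U(\alpha,\frac23,\xi)$ is then positive and has polynomial growth. It satisfies
$$
\frac{U(\alpha,\frac23,\xi)}{U(\alpha,\frac23,0)}
=1+\frac{\Gamma(-1/3)}{\Gamma(1/3)}\,\alpha\,G(3\alpha)\,\xi^{1/3}+O(\xi)
$$
(Olver et al., 2010, 13.2.6, 13.2.40, 13.2.42, 13.4.4). By (8), the two normalized solutions have equal slopes at $z=0$. Joined and multiplied by $\sqrt m$, they form a positive $L^2$ eigenfunction of $H_\beta$ with eigenvalue zero. This must be the ground state, so $\Lambda(\beta)=0$. ∎

Define
$$
F_p=\frac{\rho^pf_p-1}{p}\quad(p\ne0),\qquad F_0=\ln\rho+\int_0^zh_0\,\mathrm ds .
$$
By (6) and (9), for every real $p$,
$$
3\mathcal LF_p=\Lambda(p)\rho^{p-2}f_p-3g\rho^{p-1}h_p,\qquad
\Delta F_p=\epsilon^p\int_{-|z|}^{|z|}h_p\,\mathrm ds. \tag{11}
$$

### 3.3 Numerical illustration

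The table lists rounded roots of (8) for $k=1$. No proof uses the rounded values.

| $\kappa$ | $0$ (modified law) | $1/3$ | $1$ (original law) | $\kappa_*\approx2.06$ | $3$ |
|---|---|---|---|---|---|
| $\beta$ | $-0.39$ | $0$ | $0.78$ | $2$ | $3.07$ |

*Remark 2.* By Proposition 1, equal gains $\kappa=k$ always give $0<\beta<1$.

## 4. Perturbed behavior

### 4.1 Lyapunov function

We also need a function that decreases away from the origin. Put $w=v/\sqrt y$ and $\bar w=1+|w|$.

**Proposition 3.** *For each $q\ge1$ and $\mu\geq0$ there is a smooth function $S_q\asymp y^q\bar w^{3q}$, with no jumps at crossings, such that*
$$
\mathcal LS_q\le y^{q-1/2}\Big(-c\,\bar w^{3q+1}+Cy^{-1/2}\bar w^{3q-2}+C\frac\mu y\,\bar w^{3q-1}\Big). \tag{12}
$$

*Proof.* Choose a smooth function $\ell(w)$ such that:

- $\ell=3/w$ for large $|w|$;
- $\ell>w/(g_-+w^2/2)$ for $w\ge0$;
- for $w<0$, $\ell\ge0$ where $(k-\frac12)w^2\le g_+$, and $\ell\le0$ where $(k-\frac12)w^2\ge g_-$;
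- $\int_{-R}^R\ell\,\mathrm dw=0$ for large $R$.

The last condition can be met by adding a positive bump on $w>0$ or a negative bump far to the left. Then $\chi=\exp\int_0^w\ell$ is even for large $|w|$, and $\chi\asymp\bar w^3$.

Let $N=g_0+K|w|w+w^2/2$. For $w<0$ we have $N\ell\ge0$, and for $w\ge0$ we have $N\ge g_-+w^2/2$. So $w-N\ell$ is negative everywhere and at most $-|w|/2$ for large $|w|$. By compactness, $w-N\ell\le-c\bar w$ uniformly in $g_0$. Now
$$
\mathcal L(y^q\chi^q)=qy^{q-1/2}\chi^q\Big(w-N\ell+\frac{\gamma\mu}y\ell\Big)+\tfrac13y^{q-1}(\chi^q)'' ,
$$
so $y^q\chi^q$ satisfies (12).

To remove the jumps, put
$$
S_q=y^q\Big[\Big(1-\frac\mu{2y}\Big)\chi^q(w)+\frac\mu{2y}\chi^q(-w)\Big],
$$
which is even in $w$ at $y=\mu$. The correction is $\mu y^{q-1}$ times a compactly supported function of $w$. Its drift is at most $C\mu(y^{q-3/2}+y^{q-2})$, which the last two terms of (12) cover. ∎

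### 4.2 Reaching the origin

We use the standard fact that a continuous local martingale on a stochastic interval converges almost surely on the event that it is bounded on one side.

**Theorem 1.** *Assume (3) and $\mu=0$.*

*(i) If $\kappa\le k-2/3$, then $T_0=\infty$ almost surely.*

*(ii) If $\kappa>k-2/3$, then $\mathbb ET_0$ is finite, with a bound independent of $d$, and $x(t)\to0$ almost surely as $t\uparrow T_0$.*

*In either case, the output never reaches zero with nonzero velocity.*

*Proof.* (i) Here $\beta\le0$, so $\Lambda(0)\ge0$. For $z>0$, (10) gives
$$
h_0(z)\le\frac1{z\,m(z)}\int_z^\infty s^2m\,\mathrm ds=\frac1{az}\le\frac1z .
$$
Hence $F_0\le\ln(\rho+|v|)+C$ everywhere. Also $F_0\le\ln\rho$ when $v\le0$.

Fix $T$. Since $g$ is bounded, an equivalent change of measure removes it from (5) on $[0,T\wedge T_0)$. By (11), $F_0$ is then a continuous local martingale plus a nondecreasing process. On $\{T_0\le T\}$, (4) bounds $F_0$ from above. So the local martingale is bounded above and converges, and $F_0$ is bounded below.

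But $y\to0$ requires times $t_j\uparrow T_0$ with $v(t_j)\le0$, and along them $F_0\to-\infty$. Thus $\mathbb P(T_0\le T)=0$.

(ii) Put $\zeta=\sqrt\rho+|z|$. For $q=1$ and $\mu=0$, (12) reads
$$
\mathcal LS_1\le\rho^{-1/2}(C\zeta-c\zeta^4).
$$
For large $R$, this gives $\mathcal LS_1\le-1$ on $\{\zeta\ge R\}$ and $\mathcal LS_1+1\le C\rho^{-1/2}$ on $\{\zeta\le R\}$.

Take $0<p<\min\{\beta,3/2\}$. Since $\Lambda(p)<0$ and $g>0$, (11) shows that $\mathcal L(\rho^pf_p)$ is negative everywhere and at most $-c\rho^{-1/2}$ on $\{\zeta\le R\}$. For a large constant $L$, therefore,
$$
V=S_1+L\rho^pf_p\quad\text{satisfies}\quad \mathcal LV\le-1 .
$$
Stopping at the exits from compact subsets of $\{y>0\}$ gives $\mathbb ET_0\le V(x(0))$. The supermartingale inequality gives $\sup_{t<T_0}V<\infty$ almost surely. As $V\ge c|v|^3/\sqrt y$, the velocity tends to zero with $y$. ∎

### 4.3 Holding the origin

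Let $x^\mu$ be the solutions with the same $x(0)$, $W$ and $d$. Extend $x^0$ by zero after $T_0$. The next theorem decides whether the regularized loop realizes this ideal sliding motion.

**Theorem 2.** *Assume (3) and fix $T>0$.*

*(i) If $\kappa\ge\kappa_*(k)$, then $\sup_{t\le T}|x^\mu(t)-x^0(t)|\to0$ in probability as $\mu\to0$.*

*(ii) If $\kappa<\kappa_*(k)$ and $\max\{\beta,0\}<p<2$, then for all $r>0$ and $0<\mu\le1$,*
$$
\mathbb E\int_0^T\mathbf 1\{|x_1^\mu(t)|\le r\}\,\mathrm dt\le C(r+\mu)^{(2-p)/3}. \tag{13}
$$
*If also $\mathbb P(T_0<T)>0$, the convergence in (i) fails along every sequence $\mu\to0$.*

*Proof.* (i) We first construct test functions on $\{\rho\le1\}$. Let $2<p\le3$; the constants below do not depend on $p$. Since $\beta\ge2$, we have $\Lambda(p)\le C(p-2)$.

Fix an even $n\ge20$ with $f_p+h_p\le C(1+|z|)^{n-2}$. The polynomial $\omega=z^n-z^{n-1}-z+2$ is nonnegative and satisfies
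$$
\Delta\omega=-2(|z|+|z|^{n-1}),\qquad 3\rho^2\mathcal L\omega\le C-|z|^{n+1}.
$$
By (11), for a large constant $L$ the nonnegative function
$$
\Phi=\rho^pf_p+(p-2)\rho^pz^n+L\epsilon^p\omega
$$
has $\Delta\Phi\le0$. Note that $g\ge-\gamma\epsilon^3/\rho^3$ and $\epsilon^3\rho^{p-4}\le\epsilon^p\rho^{-2}$. Then (7) and (11) give
$$
3\mathcal L\Phi\le(p-2)\rho^{p-2}\big(C+Cf_p-|z|^{n+1}\big)+\epsilon^p\rho^{-2}\big(C+Ch_p-L|z|^{n+1}\big).
$$
Both brackets are bounded above, and $\rho\ge\epsilon$. Together with (7) for $\Psi=\rho^3z^n$, this yields
$$
\mathcal L\Phi\le C(p-2+\epsilon^{p-2}),\qquad \mathcal L\Psi\le C\rho. \tag{14}
$$

Next we choose a starting time on the trajectory $x^0$. Take $R$ so that $\nu z^2/3-g_+\ge|z|$ for $|z|\ge R$. Suppose that $\rho\le1$ and $|z|>R$ on a terminal interval before $T_0$. By (5), the drift of $|z|$ there is at most $-|z|/\rho^2$. Its martingale part is then bounded below and converges, so $\int^{T_0}|z|\rho^{-2}\mathrm dt<\infty$. By (5) again, this contradicts $\rho\to0$. Hence, for every $\eta>0$,
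$$
\tau=\inf\{t:\rho^0(t)\le\eta,\ |z^0(t)|\le R\}<T_0\quad\text{almost surely},
$$
and $\tau\uparrow T_0$ as $\eta\to0$.

On $[0,\tau]$, the path $x^0$ stays in a compact subset of $\{x_1\ne0\}$. The noise is additive, so Gronwall's lemma gives $x^\mu\to x^0$ uniformly there, almost surely. The event $E_\mu=\{\rho^\mu(\tau)\le2\eta,\ |z^\mu(\tau)|\le2R\}$ therefore has probability tending to one. On this event, $\Phi(\tau)+\Psi(\tau)\le C\eta^2$.

Let $2\eta<r<s<1$. When $\rho$ first reaches $r$ after $\tau$, we have $z\ge0$ and so $\Phi\ge r^3$. If $|v|\ge s$ before that time, then $|z|\ge1$ and $\Psi\ge s^3$. Optional stopping and (14) give
$$
\mathbb P\big(E_\mu,\ \rho^\mu\ge r\text{ or }|v^\mu|\ge s\text{ somewhere in }[\tau,\tau+T]\big)
\le C\,\frac{\eta^2+T(p-2+\epsilon^{p-2})}{r^3}+C\,\frac{\eta^2+Tr}{s^3}.
$$
Let $\mu\to0$, $p\downarrow2$, $\eta\to0$ and $r\to0$, in this order. The right side tends to zero. By Theorem 1, $\sup_{t\ge\tau}|x^0(t)|\to0$ as $\eta\to0$. Since $s$ is arbitrary, (i) follows.

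(ii) Now $\Lambda(p)>0$. Take $\Phi=\rho^p(f_p-\eta z^n)$ with a large even $n$. Then $\Delta\Phi\ge0$ and $\Phi\le C\rho^p$. By (7) and (11),
$$
3\rho^{2-p}\mathcal L\Phi\ge p\Lambda(p)f_p+\eta\big(|z|^{n+1}-C\big)-C\rho(1+|z|)^{n-1}-C\rho^{(n+1)/2}.
$$
For small fixed $\eta>0$, the first two terms sum to at least $c(1+|z|)^{n+1}$. Young's inequality then gives
$$
\mathcal L\Phi\ge c\rho^{p-2}-C\rho^{p-2+(n+1)/2}.
$$
The initial value of $\Phi$ is bounded uniformly in $\mu$, because $x_1(0)\ne0$. Itô's formula and (4) give $\mathbb E\int_0^T\rho^{p-2}\mathrm dt\le C$, which implies (13).

Convergence to $x^0$ would imply $\mathbb E(T-T_0)^+\le Cr^{(2-p)/3}$ for every $r>0$. This is impossible if $\mathbb P(T_0<T)>0$. ∎

### 4.4 Steady-state accuracy

Let
$$
I_\mu(\alpha)=\int_{\mu^{1/3}}^1r^{\alpha-1}\,\mathrm dr .
$$
For small $\mu$, it has order $1$ if $\alpha>0$, order $\ln(1/\mu)$ if $\alpha=0$, and order $\mu^{\alpha/3}$ if $\alpha<0$.

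**Theorem 3.** *Assume (3), and let $s\in\mathbb R$ and $j\ge0$. For all sufficiently small $\mu>0$, both the lower and the upper limit, as $T\to\infty$, of*
$$
\frac1T\,\mathbb E\int_0^T(|x_1|+\mu)^s|x_2|^j\,\mathrm dt
$$
*lie between two positive multiples of*
$$
\frac{I_\mu(3s+j+2-\beta)}{I_\mu(2-\beta)}. \tag{15}
$$
*The multiples do not depend on $\mu$, $d$ or $x(0)$.*

*Proof.* **Step 1: averages.** For $\mu\le1$ we have $\mu/y\le y^{-1/2}$. For $q\ge3$, (12) and Young's inequality give
$$
\mathcal LS_q\le-cy^{q-1/2}\bar w^{3q+1}+Cy^{(q-3)/4}. \tag{16}
$$
Thus $\mathbb ES_q(T)=O(T)$, and the expected time averages of $y^{q-1/2}\bar w^{3q+1}$ are bounded. For fixed $\mu$, any function $\Phi$ of polynomial growth is dominated by a multiple of $S_q^{1/2}$ with $q$ large. So its expected time averages are bounded, and $\mathbb E|\Phi(T)|=o(T)$.

Choose $T_i\to\infty$ realizing the lower or upper limit in question. Using one Banach limit along this sequence, define
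$$
\langle X\rangle=\operatorname{LIM}\frac1{T_i}\mathbb E\int_0^{T_i}X\,\mathrm dt,\qquad
[\![X]\!]=\operatorname{LIM}\frac1{T_i}\mathbb E\sum_{t\le T_i,\ x_1(t)=0}X .
$$
Every test function below has jumps of one sign, and has polynomial growth together with its derivatives. By (4), the stochastic integrals are martingales. Itô's formula gives
$$
\langle\mathcal L\Phi\rangle+[\![\Delta\Phi]\!]=0, \tag{17}
$$
with both terms finite.

Put $M(p)=\langle\rho^{p-2}\rangle$. By (16) and (17), $M(p_2)\le CM(p_1)$ for pairs $p_1<p_2$ with $p_1$ arbitrarily large. By Hölder's inequality $\ln M$ is convex, so its difference quotients to the left of $p_1$ are bounded above. Therefore
$$
M(p')\le CM(p)\qquad(p\le p'), \tag{18}
$$
uniformly for bounded $p,p'$.

**Step 2: the variable $z$.** By (7), (17) and (18), $\langle\rho^{p-2}|z|^n\rangle\le CM(p)$ for every $n\geq0$. Markov's inequality puts at least half of the weight $M(p)$ on a fixed interval $|z|\le R$. Hence
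$$
\langle\rho^{p-2}\phi(z)\rangle\asymp M(p) \tag{19}
$$
for every positive continuous $\phi$ of polynomial growth. The estimate is uniform for $\phi=f_{p'},h_{p'}$ with $p,p'$ bounded.

It also holds for $\phi=|z|^j$. Indeed, (17) for $\rho^pz^2$ and the Cauchy–Schwarz inequality give
$$
M(p)\le C\big\langle\rho^{p-2}(|z|^3+\rho|z|)\big\rangle
\le C\langle\rho^{p-2}z^2\rangle^{1/2}M(p)^{1/2}.
$$
This is the lower bound for $j=2$. Hölder's inequality and the upper bounds extend it to every $j>0$.

**Step 3: crossings.** Let
$$
B_p=\Big[\!\!\Big[\int_{-|z|}^{|z|}h_p\Big]\!\!\Big],\qquad B=[\![\min\{|z|,1\}]\!].
$$
By (11), (17) and (19),
$$
\theta_1\Lambda(p)M(p)+\theta_2\epsilon^3M(p-2)+\epsilon^pB_p=\theta_3M(p+1), \tag{20}
$$
where $\theta_i\asymp1$ uniformly for bounded $p$.

Take $p=\beta-1$, so that $\Lambda(p)<0$. Since $\epsilon^3M(p-2)\le\epsilon M(p)$, for small $\epsilon$ we obtain
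$$
M(\beta-1)\le C\epsilon^{\beta-1}B_{\beta-1}. \tag{21}
$$
For odd $n$, the function $\rho^{\beta-1}z^n$ has the jump $2\epsilon^{\beta-1}|z|^n$. So (17)–(19) and (21) give $[\![|z|^n]\!]\le C_nB_{\beta-1}$. For large $n$,
$$
\int_{-|z|}^{|z|}h_{\beta-1}\le C\min\{|z|,1\}+\frac{|z|^n}{2C_n}.
$$
Averaging and absorbing the last term gives $B_{\beta-1}\le CB$. Thus $[\![|z|^n]\!]\le CB$ for every odd $n$. Positivity and polynomial growth of $h_p$ now give $B_p\asymp B$, uniformly for bounded $p$.

Put $J=\epsilon^\beta B$. For $p\le\beta+1$, (21) and $\rho\ge\epsilon$ give $\epsilon^3M(p-2)\le C\epsilon^{p-\beta+1}J$. So (20) becomes
$$
\theta_1\Lambda(p)M(p)+\theta_4\epsilon^{p-\beta}J=\theta_3M(p+1)\qquad(p\le\beta+1), \tag{22}
$$
with $\theta_4\asymp1$.

**Step 4: solving the balance.** At $p=\beta$, (22) gives $M(\beta+1)\asymp J$.

For $p>\beta$, all terms of (20) are nonnegative, so $M(p)\le CM(p+1)$. Iterating this and using (18) shows that any two fixed moments with $p>\beta$ are comparable. Hence $M(p)\asymp J$.

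For $p<\beta$, we have $\Lambda(p)<0$. Then (18) and (22) give $M(p)\asymp\epsilon^{p-\beta}J$.

To estimate $M(\beta)$, take $p=\beta-t/\ln(1/\epsilon)$ with $t>0$, so that $\epsilon^{p-\beta}=e^t$. Once $p\ge\beta-1/2$, (18) gives $M(p+1)\le CJ$ with $C$ independent of $t$. Fix $t$ large. Then (22) gives $|\Lambda(p)|M(p)\asymp J$, and $\Lambda'(\beta)>0$ yields $M(p)\asymp J\ln(1/\epsilon)$. Also $e^{-t}M(p)\le M(\beta)\le CM(p)$.

We have shown that $M(p)\asymp J\,I_\mu(p-\beta)$ for every fixed $p$. The identity $M(2)=1$ determines the order of $J$. Since $y^s|v|^j=\rho^{3s+j}|z|^j$, Step 2 gives (15). ∎

*Remark 3.* Take $s=2$, $j=0$ and use $y^2/2-\mu^2\le x_1^2\le y^2$. The long-run mean-square error is
$$
\langle x_1^2\rangle\asymp
\begin{cases}
1,&\beta<2,\\
1/\ln(1/\mu),&\beta=2,\\
\mu^{(\beta-2)/3},&2<\beta<8,\\
\mu^2\ln(1/\mu),&\beta=8,
\end{cases}
$$
and it is $O(\mu^2)$ for $\beta>8$. Both the original and the modified gains therefore leave an error floor as $\mu\to0$.

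*Remark 4.* For $q>0$, the choice $s=-q$, $j=2q$ shows that $\langle(x_2^2/y)^q\rangle$ stays bounded as $\mu\to0$ exactly when $q<2-\beta$. The modified law therefore has bounded mean-square control. For the original law, $\langle|u|\rangle$ is bounded but $\langle u^2\rangle\asymp\mu^{-\beta/3}$. For $\beta>2$, the cost of holding the origin is $\langle u^2\rangle\asymp\mu^{-2/3}$.

## 5. Conclusion

Under (3), the exponent $\beta$ in (8) separates three responses of the quasi-continuous control to white noise. For $\beta\le0$, the origin is almost surely never reached. For $0<\beta<2$, it is reached without overshoot in finite mean time, but the regularized loop does not hold it. For $\beta\ge2$, the regularized motions converge to an ideal second-order sliding mode. The modified law belongs to the first regime and the original law to the second. The third is obtained by increasing the damping in the I. and III. quadrants alone.

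These results assume exact state measurement and no amplitude limit. For $0<\beta<2$, we have not proved that the regularized motions have a limit after $T_0$.
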